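# H∞ TRACKING WITHOUT EXCITATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For constant weights and suitably bounded inputs, the LMS algorithm keeps the energy of its output prediction errors below that of the disturbances. We determine what remains of this guarantee when the weights drift and only a bound $|h_i|^2\le\bar h$ on the inputs is known. If the drift is measured by its energy, the worst-case gain is infinite. The appropriate measure is Wiener's quadratic variation $V$ of the weight path. For $n$ real weights, we show that the error energy can be held, over all horizons, to $1+\epsilon$ times the noise energy, plus an initial term, plus $\beta V$. The smallest possible $\beta$ is of order $n\bar h\log^2(2+1/\epsilon)$. This order is attained by a linear, finite-memory algorithm that solves a convex feasibility problem at each step. The lower bound holds even for nonlinear estimators that know all the inputs in advance.

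## 1. INTRODUCTION

An adaptive filter meets its inputs one at a time, so a useful guarantee should require very little knowledge of them. The H∞ optimality of LMS [1] is a guarantee of this kind. Hassibi and Kailath [2] sought its counterpart for time-varying weights. They treated the weight increments as a further disturbance and stated a bound on the gain that involves the inputs only through $\bar h$. As we show in Section 2, no such bound holds without a further assumption on the inputs. Their question therefore remains: can drifting weights be tracked with a finite energy gain for all bounded inputs?

Online learning offers several partial answers. Projected gradient methods have bounds in terms of the length of the weight path multiplied by a known bound on the weights [3, 4]. Second-order methods have regret bounds that grow with the horizon [5, 6]. Closest to the present work are [7, 8, 9], which treat the whole path as one unknown and use a wavelet dictionary, quadratic form or kernel fixed in advance. The resulting bounds for linear losses are dimension-free, but contain logarithms of the horizon. Jacobsen and Orabona [8] also showed that, for linear losses, the drift energy is not an attainable measure.

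Any factor that grows with the horizon leaves the H∞ norm unbounded. In this paper we remove it by letting the inputs determine the quadratic form, in real time. We first show that the quadratic variation of the path is unavoidable. We then find the best tradeoff between the noise gain and the drift gain, up to absolute constants in the latter. The lower bound shows that a horizon-free guarantee in terms of the quadratic variation must pay a factor $n$.

We use several known ideas. The passage from an indefinite quadratic form to an estimator is that of [10]. The binary counters in the algorithm implement the Rademacher–Menshov dyadic decomposition, the function $\rho$ below is the effective dimension of ridge regression, and the paths in the lower bound are Takagi-type series of tent functions.

## 2. ROBUSTNESS AND WEIGHT DRIFT

We observe

$$d_i=h_i^Tx_i+v_i,\qquad |h_i|^2\le\bar h,\qquad i=0,1,\dots,N,\tag{1}$$

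where $h_i\in\mathbb R^n$ is the input, $x_i\in\mathbb R^n$ is the unknown weight vector and $v_i$ is unknown noise. An *estimator* is any deterministic rule

$$\hat z_i=\mathcal F(h_0,\dots,h_i,d_0,\dots,d_{i-1}).$$

It knows $\bar h$ but not $N$, and its error is $e_i=h_i^Tx_i-\hat z_i$. The initial guess of the weights is taken to be zero. We write $\|e\|^2=\sum e_i^2$, and $|\cdot|$ for the Euclidean or Frobenius norm. The letters $c,C$ denote positive absolute constants.

Theorem 5 of [2] bounds the optimal ratio of $\|e\|^2$ to

$$\mu^{-1}|x_0|^2+\|v\|^2+q^{-1}\sum|x_{i+1}-x_i|^2$$

in terms of $1+q\bar h$ alone. But take $v=0$, $h_i=(1,0)^T$ for $i<N$, $h_N=(0,1)^T$, and $x_i=\pm(0,i/N)^T$. Both signs give the same data before time $N$, so one of them gives $e_N^2\ge1$. The drift energy is $1/N$, and the ratio is at least $qN$.

The difficulty is that small increments can accumulate unobserved. This suggests allowing increments over intervals of any length.

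**Definition 1 (Quadratic Variation [11])** *For a path $x=(x_0,\dots,x_N)$, let*

$$V(x)=\max_{0\le t_0<\dots<t_M\le N}\ \sum_{r=1}^M|x_{t_r}-x_{t_{r-1}}|^2 ,$$

*where $M$ is arbitrary.*

Note that $V$ is at least the drift energy, and at most the diameter of the path times its length. It can be far smaller than this product. For $x_i=\frac12(\sqrt i+(i\bmod2))$ we have $V\le N$, while the product is of order $N^{3/2}$.

### 2.1. Problem Formulations

Call a real function of finite paths *rate-free* if it is unchanged when an entry of the path is repeated, so that waiting costs nothing. The drift energy, the length and $V$ are all rate-free.

**Problem 1 (Drift Measure)** *Call a rate-free function $F$ attainable if some estimator satisfies $\|e\|^2\le F(x)$ for all horizons, inputs and paths when $v=0$. How small can an attainable function be?*

With noise present, we ask how close the noise gain can be brought to the unit gain of LMS.

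**Problem 2 (Tracking in Noise)** *For $\epsilon>0$, find the infimum $\beta(\epsilon)$ of those $\beta$ for which some estimator and some finite $\alpha$ satisfy*

$$\|e\|^2\le(1+\epsilon)\|v\|^2+\alpha|x_0|^2+\beta V(x)\tag{2}$$

*for all horizons, inputs, paths and noise sequences in (1).*

### 2.2. Solutions

**Theorem 1 (Solution to Problem 1)** *Every attainable rate-free function satisfies $F(x)\ge\bar hV(x)$ for every path $x$. Conversely, $C\bar h\,(\log(2n)|x_0|^2+nV(x))$ is attainable.*

Thus, in each fixed dimension and on paths starting at zero, $V$ is the smallest attainable measure up to a constant factor. Our main result is the following.

**Theorem 2 (Solution to Problem 2)** *For all $n\ge1$ and $\epsilon>0$,*

$$c\,n\bar h\log^2(2+1/\epsilon)\ \le\ \beta(\epsilon)\ \le\ C\,n\bar h\log^2(2+1/\epsilon).\tag{3}$$

*The upper bound is achieved, with $\alpha\le C\bar h\log(2n)$, by the algorithm of Section 2.3, which is linear in the observations. For $\epsilon\le1$ it stores its counters and one quadratic polynomial in $O(n\log(2n)\log(2n/\epsilon))$ vectors of $\mathbb R^n$. The lower bound holds even if the horizon and all the inputs are known in advance.*

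Note that a noise gain of exactly one is impossible in (2), although approaching it is cheap. In the normalization of [2] the result reads as follows.

**Corollary 1 (The H∞ Level)** *Let*

$$\gamma^2=\inf_{\mathcal F}\ \sup_{N,h,x,v}\ \frac{\|e\|^2}{\mu^{-1}|x_0|^2+\|v\|^2+q^{-1}V(x)},$$

*where $\mu,q>0$ and $\mu\bar h\log(2n)\le c$. Up to absolute constant factors,*

$$\gamma^2\asymp nq\bar h\quad\text{if }nq\bar h\ge1,\qquad\qquad \log\frac1{\gamma^2-1}\asymp\frac1{\sqrt{nq\bar h}}\quad\text{if }nq\bar h\le c .$$

Theorem 2 also settles the corresponding question for the relative-loss criterion of [3], in which no model is assumed.

**Corollary 2 (Relative Loss)** *For $0<\epsilon\le1$ there is a linear estimator such that, for all inputs with $|h_i|^2\le\bar h$, all observations and all comparison paths $x$,*

$$\sum(d_i-\hat z_i)^2\le(1+\epsilon)\sum(d_i-h_i^Tx_i)^2+\frac{C\bar h}{\epsilon}\Big(\log(2n)|x_0|^2+n\log^2(2+1/\epsilon)\,V(x)\Big).$$

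*No estimator improves the coefficient of $V$ by more than an absolute constant factor.*

Note that LMS does not satisfy (2) when $n\ge2$. Take $\bar h=1$, a step size in $(0,1]$ and no noise. Repeating an input approximately projects the weight error onto the orthogonal complement of that input. A slowly turning sequence of projections rotates the error with arbitrarily little loss. Now let the weight jump $M$ times between zero and a unit vector, and rotate the error into the direction of each coming jump. One further input then gives $e_i^2$ close to $M^2$, whereas $V=M$.

### 2.3. The Algorithm

By rescaling $h$ and $x$ we assume from now on that $\bar h=1$. In the algorithm we also take $\epsilon\le1$, since the case $\epsilon=1$ serves for larger values.

For a positive semidefinite $n\times n$ matrix $P$ and $u>0$, put

$$\rho(P,u)=\operatorname{tr}P(P+uI)^{-1}.$$

This is a smoothed count of the eigenvalues above $u$. For $k\in K=\{\frac14,\frac34,\frac54,\dots,n-\frac14\}$, let $u_k(P)$ be the solution of $\rho(P,u)=k$, or zero if $\operatorname{rank}P<k$. For a matrix $Z$ with $n$ rows, write $U_k(Z)=u_k(ZZ^T)$.

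A *matrix path* $Y=(Y_0,Y_1,\dots)$ consists of matrices with $n$ rows and any common number of columns. Quadratic forms in an ordinary path $y$ extend to matrix paths by summing over columns.

The algorithm has one *register* for each pair $(k,l)$ with $k\in K$ and $l=0,\dots,L$, where $L=\lceil\log_2n\rceil$. The register has depth $D=l+\lceil\log_2(2/\epsilon)\rceil$. It holds a counter $\omega\in[0,1)$ and time instants $s_0\le\dots\le s_D$, called *anchors*. The counter and the anchors are initially zero.

At time $i$, for a proposed counter increment $p\in[0,1]$, define

$$\phi_p(Y)=(1+\omega+p)\,U_k(Y_{s_0})+D\sum_{a=1}^D|Y_{s_a}-Y_{s_{a-1}}|^2,$$

$$r_p(Y)=B2^lp\,|Y_i-Y_{s_0}|^2+B\min(1,2^Dp)\,|Y_i-Y_{s_D}|^2 .$$

For a vector $p$ of increments, one per register, put

$$\Phi_p=A\sum_{(k,l)}4^{-l}\phi_{p(k,l)},\qquad R_p=A\sum_{(k,l)}4^{-l}r_{p(k,l)}.$$

We take $A=144\cdot2^{11}$ and $B=2\cdot10^6$. No attempt has been made to optimize these values.

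The algorithm maintains a quadratic polynomial $J(y)$, whose homogeneous quadratic part is denoted by $H$. It starts from

$$J=\alpha|y_0|^2,\qquad \alpha=\tfrac43A\sum_{k\in K}1/k\le C\log(2n).$$

At each time $i$ it performs four steps.

1. **Selection.** Choose the vector $p$ of least norm, with entries in $[0,1]$, such that for all paths $y$ and matrix paths $Y$,
$$(h_i^Ty_i)^2\le H(y)+R_p(y),\tag{4}$$
$$\Phi_p(Y)\le H(Y)+R_p(Y)+\epsilon|Y_i^Th_i|^2.\tag{5}$$
2. **Prediction.** Add $R_p$ to $J$, take a minimizer $\hat y$ of $J$, and put $\hat z_i=h_i^T\hat y_i$.
3. **Updating.** Add $(1+\epsilon)(d_i-h_i^Ty_i)^2-(h_i^Ty_i-\hat z_i)^2$ to $J$.
4. **Renewal.** In each register, look for the least $a\in\{0,\dots,D\}$ with $\lfloor2^a(\omega+p)\rfloor>\lfloor2^a\omega\rfloor$. If there is one, add $18A4^{-l}D\,|y_i-y_{s_a}|^2$ to $J$ and then set $s_a=\dots=s_D=i$. In every register, replace $\omega$ by $\omega+p$, or by zero if $\omega+p\ge1$.

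Conditions (4) and (5) define a closed convex set of vectors $p$. The main task in Section 3 is to prove that it is never empty.

Note that $H$, and hence $p$, depends only on the inputs. The inputs thus decide how quickly each register forgets. Note also that a past variable $y_s$ is never used again once $s$ is not an anchor. Minimizing $J$ over such variables changes neither the feasible set nor the predictions, which gives the memory bound of Theorem 2. In the proofs we keep all the variables.

### 2.4. General Dynamics

The weights may have known nominal dynamics $x_{i+1}\approx F_ix_i$, as in leaky or rotating models. Put $\Pi(i,s)=F_{i-1}\cdots F_s$ and $\Pi(s,s)=I$. Define $V_F$ as in Definition 1, with the increments replaced by $x_{t_r}-\Pi(t_r,t_{r-1})x_{t_{r-1}}$.

**Theorem 3 (Contractive Dynamics)** *Suppose that each $F_i$ has operator norm at most one and is revealed by time $i+1$. Then the upper bound of Theorem 2 holds with $V_F$ in place of $V$, with no detectability assumption.*

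## 3. PROOFS

### 3.1. The Functions $u_k$

Let $Z$ be a matrix with $n$ rows, let $f$ be a unit vector, and put $P=ZZ^T$ and $\psi=Zf$. Let $\lambda_\nu$ be the positive eigenvalues of $P$. Let $w_\nu$ be the squared components of $f$ along the corresponding right singular vectors of $Z$, so that $\sum w_\nu\le1$. With $\kappa(s)=s/(1+s)^2$, define

$$m(u)=\sum\kappa(\lambda_\nu/u),\qquad\theta(u)=\sum w_\nu\kappa(\lambda_\nu/u),\qquad\chi(u)=\sum w_\nu\Big(\frac{\lambda_\nu}{\lambda_\nu+u}\Big)^2 .$$

Then $\theta\le m$ and $m=-u\,\partial\rho/\partial u$. Since $|s\kappa'(s)|\le\kappa(s)$,

$$\kappa(ts)\ge\min(t,1/t)\,\kappa(s)\qquad(t>0).\tag{6}$$

Primes will denote the same quantities for a second matrix $Z'$ of the same size, with the same $f$.

**Lemma 1** *Let $\delta=|Z'-Z|$.*

*(a) The function $u_k$ is continuous, monotone, concave and homogeneous of degree one, and $u_k(P)\le\operatorname{tr}P/k$.*

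*(b) If $u=U_k(Z)>0$, then $m(u)\ge3/16$ and $u_k(P)-u_k(P-\psi\psi^T)\ge u\,\theta(u)/m(u)$.*

*(c) $|\sqrt{U_k(Z')}-\sqrt{U_k(Z)}|\le3\delta$. In particular, $U_k(Z')\le2U_k(Z)+18\delta^2$.*

*(d) At $u=1$,*
$$\sqrt{m'}\le\sqrt m+\tfrac54\delta,\qquad\sqrt{\theta'}\ge\sqrt\theta-|\psi'-\psi|-\delta\big(\sqrt\chi+\tfrac12\sqrt\theta\big).$$

*Proof.* (a) For $u>0$, the numbers $u_k(P)-u$ and $\rho(P,u)-k$ have the same sign. This gives continuity, monotonicity and homogeneity. The trace bound follows from $\rho\le\operatorname{tr}P/u$.

The function $\rho(P,1)=n-\operatorname{tr}(P+I)^{-1}$ is concave. If $u=u_k(P)$ and $u'=u_k(P')$ are positive, then $(P+P')/(u+u')$ is a convex combination of $P/u$ and $P'/u'$. Hence $u_k(P+P')\ge u+u'$. If one of them is zero, the same inequality follows from monotonicity. With homogeneity, this is concavity.

(b) A sum of independent Bernoulli variables with means $\lambda_\nu/(\lambda_\nu+u)$ has mean $k$ and variance $m(u)$. It is integer-valued and $k$ has fractional part $\frac14$ or $\frac34$, so $m(u)\ge\frac14\cdot\frac34$. Implicit differentiation gives

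$$\nabla u_k(P)=(I+P/u)^{-2}/m(u).$$

By concavity the difference in (b) is at least $\psi^T\nabla u_k(P)\psi=u\theta(u)/m(u)$.

(c) Where $u=U_k(Z)>0$, the gradient of $\sqrt{U_k}$ is $\nabla u_k(P)Z/\sqrt u$. Its squared norm is

$$m^{-2}\sum\frac{\lambda_\nu/u}{(1+\lambda_\nu/u)^4}\le\frac1m<9.$$

Continuity extends the Lipschitz bound to all $Z$.

(d) Put $G=(I+ZZ^T)^{-1}Z=Z(I+Z^TZ)^{-1}$. Then $m(1)=|G|^2$ and $\theta(1)=|Gf|^2$, and $G$ has operator norm at most $\frac12$. With $\Delta=Z'-Z$, multiplying out gives

$$G'-G=(I+Z'Z'^T)^{-1}\Delta\,(I+Z^TZ)^{-1}-G'\Delta^TG .$$

Hence $|G'-G|\le\frac54\delta$. For the second bound, apply this identity to $f$, and use $\Delta f=\psi'-\psi$ and $|f-(I+Z^TZ)^{-1}f|^2=\chi(1)$. ∎

### 3.2. Two Estimates

Fix a time $i$, the state of the registers, a matrix path $Y$ and an ordinary path $\psi$. Let $X_s=[\,Y_s\ \ \psi_s\,]$. Define $m,\theta,\chi$ from $Z=X_i$, with $f$ the last coordinate vector. Write $P=X_iX_i^T$, $u_k=u_k(P)$ and $\eta=1/6000$. Call the register $(k,l)$ *marked* if $u_k>0$ and

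$$\theta(u_k)\ge\eta\,2^{-l}\big(\chi(u_k)+\epsilon\big).\tag{7}$$

Give a marked register the increment $p=2^{-11}\theta(u_k)/m(u_k)\in[0,1]$, and every other register the increment zero.

The first estimate says that removing the column $\psi$ produces a definite gain in each marked register, wherever its anchors lie.

**Lemma 2** *Every register satisfies $\phi_0(X)+r_p(X)-\phi_p(Y)\ge p\,u_k$.*

*Proof.* For $p=0$ this is monotonicity. For a marked register, scale $X$ so that $u_k=1$. Write $m,\theta,\chi$ for the values at $1$, and $\delta=|X_i-X_{s_0}|$. Lemma 1 gives $p\le\theta/384$ and

$$U_k(Y_{s_0})\le U_k(X_{s_0})\le2+18\delta^2 .$$

By Cauchy–Schwarz, $D\sum_a|\psi_{s_a}-\psi_{s_{a-1}}|^2\ge|\psi_{s_D}-\psi_{s_0}|^2$. So the left side is at least $T_1+T_2+T_3+T_4-2p$, where

$$T_1=(B-18)2^lp\,\delta^2,\qquad T_2=B\min(1,2^Dp)\,|\psi_i-\psi_{s_D}|^2,$$
$$T_3=|\psi_{s_D}-\psi_{s_0}|^2,\qquad T_4=U_k(X_{s_0})-U_k(Y_{s_0}).$$

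These terms are nonnegative, and it suffices to show that one of them is at least $3p$.

- If $\delta^2\ge\eta2^{-l}/100$, then $T_1\ge(B-18)\eta p/100\ge3p$.
- If $|\psi_i-\psi_{s_D}|^2\ge\theta/64$, then $T_2\ge B\eta p/64\ge3p$. Here we use $\theta\ge p$, and $2^D\theta\ge\eta$ from (7).
- If $|\psi_{s_D}-\psi_{s_0}|^2\ge\theta/64$, then $T_3\ge3p$.

In the remaining case $\delta\le\frac1{10}$ and $|\psi_i-\psi_{s_0}|\le\frac14\sqrt\theta$, and (7) gives $\delta\sqrt\chi\le\frac1{10}\sqrt\theta$. Apply Lemma 1 with $Z'=X_{s_0}$. Part (d), together with $m\ge3/16$, gives $\theta'(1)\ge\theta/4$ and $m'(1)\le4m$. Part (c) gives $u'=U_k(Z')\in[\frac13,3]$. By (6), $\theta'(u')\ge\theta/12$ and $m'(u')\le12m$. Part (b) now gives $T_4\ge\theta/(432m)\ge3p$. ∎

The second estimate says that these gains together pay for the current prediction.

**Lemma 3** *With $b=h_i^T\psi_i$,*

$$144\sum_{(k,l)\ \mathrm{marked}}4^{-l}\,\frac{u_k\,\theta(u_k)}{m(u_k)}\ \ge\ b^2-\epsilon|Y_i^Th_i|^2 .\tag{8}$$

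*Proof.* We first show that every positive eigenvalue $\lambda$ of $P$ satisfies

$$\sum_{k:\ \lambda/3\le u_k\le3\lambda}\frac{\kappa(\lambda/u_k)}{m(u_k)}\ge\frac1{12}.\tag{9}$$

Let $\ell=\rho(P,\lambda/3)-\rho(P,3\lambda)$. The eigenvalue $\lambda$ alone contributes $\frac12$ to $\ell$. Since $K$ has spacing $\frac12$, the sum has at least $\lfloor2\ell\rfloor\ge\ell$ terms. By (6),

$$\ell=\int_{\lambda/3}^{3\lambda}m(u)\,\frac{du}u\ge\tfrac43m(\lambda).$$

Each term has numerator at least $3/16$ and denominator at most $3m(\lambda)$. This proves (9).

We may assume that the right side of (8) is positive. Scale $X$ so that $h_i^TPh_i=b^2+|Y_i^Th_i|^2=1$. Then $\epsilon<(1+\epsilon)b^2\le2b^2$. Put

$$S=\psi_i^T(P+I)^{-1}\psi_i=\sum w_\nu\frac{\lambda_\nu}{1+\lambda_\nu}=\int_0^1\chi(u)\,du .$$

By Cauchy–Schwarz, $b^2\le S\,h_i^T(P+I)h_i\le2S$. Thus the decreasing function $g=\chi+\epsilon$ satisfies $\int_0^1g\le5S$.

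For $r\in\mathbb Z$, the $r$-th *shell* is $\{\nu:4^r\le\lambda_\nu<4^{r+1}\}$. Let $W_r$ be the sum of its weights $w_\nu$, and put $l(r)=\min(\max(r,0),L)$. Call the shell *heavy* if

$$W_r\ge2^{-l(r)}g(4^{r-1})/400,$$

and *light* otherwise. A shell contributes at most $W_r\min(4^{r+1},1)$ to $S$. For the shells with $r<0$ we have

$$\sum_{r<0}4^{r+1}g(4^{r-1})\le\frac{64}3\sum_{r<0}\int_{4^{r-2}}^{4^{r-1}}g\le\frac{320}3S .$$

For $r\ge0$ we have $g(4^{r-1})\le g(\frac14)\le20S$. At most $n$ shells are nonempty, so the sum of $2^{-l(r)}$ over nonempty shells with $r\ge0$ is at most $2+n2^{-L}\le3$. The light shells therefore contribute at most $(\frac{320}3+60)S/400<S/2$, and the heavy shells contribute at least $S/2$.

Let $\nu$ belong to a heavy shell $r$, and let $\lambda_\nu/3\le u_k\le3\lambda_\nu$. Every eigenvalue in the shell is within a factor 12 of $u_k$, and $\kappa(12)>1/15$. Also $u_k\ge4^{r-1}$. Hence

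$$\theta(u_k)\ge W_r/15\ge\eta\,2^{-l(r)}g(u_k),$$

so $(k,l(r))$ is marked.

Now expand $\theta(u_k)=\sum w_\nu\kappa(\lambda_\nu/u_k)$ in (8), and keep only the triples $(k,l(r),\nu)$ just described. By (9) and $4^{-l(r)}\lambda_\nu\ge\min(\lambda_\nu,1)$, the sum in (8) is at least

$$\frac1{36}\sum_{\nu\text{ in heavy shells}}w_\nu\min(\lambda_\nu,1)\ \ge\ \frac S{72}\ \ge\ \frac{b^2}{144}.\qquad∎$$

### 3.3. Feasibility of the Selection Step

The increments above depend on $Y$ and $\psi$. The minimax theorem removes this dependence.

**Lemma 4** *If $H\ge\Phi_0$ on all matrix paths at the start of time $i$, then some $p$ satisfies (4) and (5).*

*Proof.* For matrix paths $Y$ and $Z$, put

$$\mathcal L(p;Y,Z)=(H+R_p)(Y)+(H+R_p)(Z)+\epsilon|Y_i^Th_i|^2-|Z_i^Th_i|^2-\Phi_p(Y).$$

Given $Y$ and $Z$, choose a unit vector $t$ with $|h_i^TZ_it|=|Z_i^Th_i|$, and let $\psi_s=Z_st$. Since $H+R_p$ is positive semidefinite, $(H+R_p)(Z)\ge(H+R_p)(\psi)$. Take $X$ and $p$ as in Section 3.2. The hypothesis and Lemmas 2 and 3 give

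$$\begin{aligned}\mathcal L&\ge\Phi_0(X)+R_p(X)-\Phi_p(Y)+\epsilon|Y_i^Th_i|^2-b^2\\&\ge A\sum_{(k,l)}4^{-l}p(k,l)\,u_k+\epsilon|Y_i^Th_i|^2-b^2\ \ge\ 0 .\end{aligned}$$

The function $\mathcal L$ depends on $Y$ and $Z$ only through the block matrices $\Sigma=(Y_sY_{s'}^T)_{s,s'\le i}$ and $\Psi=(Z_sZ_{s'}^T)_{s,s'\le i}$. These range over all positive semidefinite matrices of their size. By Lemma 1(a), $\mathcal L$ is continuous, and convex and homogeneous in $(\Sigma,\Psi)$. It is concave in $p$.

For a continuous concave–convex function on a product of compact convex sets, the maximum and minimum may be exchanged [12]. We apply this to the unit cube and the set $\operatorname{tr}\Sigma+\operatorname{tr}\Psi=1$, and obtain one $p$ with $\mathcal L\ge0$ for all $Y,Z$. Taking $Y=0$ gives (4), and taking $Z=0$ gives (5). ∎

### 3.4. The Upper Bounds

*The algorithm is well defined.* We show by induction that $H\ge\Phi_0$ and $J\ge0$ at the start of each time step. Initially this follows from the trace bound in Lemma 1(a) and the choice of $\alpha$.

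Given these two properties, Lemma 4 allows the selection. A nonnegative quadratic polynomial attains its minimum, so $\hat y$ exists. After step 2, $J(y)-J(\hat y)$ equals the right side of (4) evaluated at $y-\hat y$. Therefore

$$J(y)\ge J(\hat y)+(h_i^Ty_i-\hat z_i)^2 .$$

So $\hat z_i$ does not depend on the choice of minimizer, and $J$ remains nonnegative in steps 3 and 4. By induction, the linear coefficients of $J$ and the predictions are linear in the observations.

After step 3, (5) says that $H\ge\Phi_p$. It remains to check, in each register, that the new $\phi_0$ exceeds the old $\phi_p$ by at most the renewal term $18D|Y_i-Y_{s_a}|^2$. Without a renewal the two are equal. If $a=0$, then $1+\omega+p\ge2$ and the new $\phi_0$ is $U_k(Y_i)$, so Lemma 1(c) applies.

For $a\ge1$ we use the following property of a register:

$$s_j=s_{j-1}\quad\text{whenever }1\le j\le D\text{ and }\lfloor2^j\omega\rfloor\text{ is even}.$$

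It holds initially and after a renewal with $a=0$, and it is unaffected by a step without renewal. In a renewal with $a\ge1$, the integers $\lfloor2^j\omega\rfloor$ with $j<a$ are unchanged, the one with $j=a$ passes from even to odd, and the anchors $s_a,\dots,s_D$ become equal. So the property persists, and $s_a=s_{a-1}$ held just before the renewal. The only new nonzero term in $\phi_0$ is thus $D|Y_i-Y_{s_{a-1}}|^2$, which the renewal term covers. This completes the induction.

*The energy bound.* Evaluating $J\ge0$ at the true path gives

$$\|e\|^2\le(1+\epsilon)\|v\|^2+\alpha|x_0|^2+Q(x),$$

where $Q$ is the sum of the terms added in steps 2 and 4. Squared increments over non-overlapping intervals sum to at most $V(x)$. Consider one register, leaving aside its factor $A4^{-l}$.

- For each $a$, the intervals $[s_a,i]$ of the renewals at level $a$ do not overlap. The renewal terms total at most $18D(D+1)V(x)$.
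- Divide time into periods ending at the renewals with $a=0$. In each period the increments $p$ sum to less than 2. The first terms of $r_p$ therefore total at most $2B2^l|x_{i^*}-x_{s_0}|^2$ for some $i^*$ in that period. The intervals $[s_0,i^*]$ do not overlap, so all periods together give at most $2B2^lV(x)$.
- Divide time into periods ending at all the renewals. In each period the numbers $\min(1,2^Dp)$ sum to less than 1 before the last step, and hence to at most 2 in all. In the same way, the second terms of $r_p$ total at most $2BV(x)$.

Since $|K|=2n$ and $D=l+\lceil\log_2(2/\epsilon)\rceil$,

$$Q(x)\le2nA\sum_{l\ge0}4^{-l}\big(18D(D+1)+2B2^l+2B\big)V(x)\le Cn\log^2(2+1/\epsilon)\,V(x).$$

This proves the upper bound in Theorem 2. ∎

*Proof of Theorem 3.* At time $i$, replace each anchor variable $Y_s$ by $\Pi(i,s)Y_s$ in $\phi_p$, in $r_p$ and in the renewal terms. Lemmas 2–4 are unaffected, because they allow arbitrary matrices at the anchors. When time advances, all these matrices are multiplied by $F_i$. This increases no singular value, so it does not increase $\Phi_0$, and the induction goes through. Every term of $Q(x)$ is now a multiple of some $|x_i-\Pi(i,s)x_s|^2$, and the same count bounds $Q$ in terms of $V_F$. ∎

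### 3.5. The Lower Bound in Theorem 2

The idea is to give each coordinate its own range of $D$ time scales. The $n$ coordinates then share one budget of quadratic variation, while each forces a loss of order $D^2$.

Fix any $\epsilon>0$ and an integer $D\ge1$. The *cells of level $l$* are the $4^l$ equal subintervals of $[0,1]$. A cell $I$ of level $l$ carries the tent function

$$\varphi_I(\tau)=2^l\operatorname{dist}(\tau,\mathbb R\setminus I),$$

whose height is $2^{-l-1}$.

For $k=1,\dots,n$, coordinate $k$ is sampled at the midpoints of the $N_k=4^{kD}$ cells of level $kD$. These points are all distinct. List them as $\tau_1<\dots<\tau_N$, and let $\mathcal T_k$ be the set of indices belonging to coordinate $k$. For $i\in\mathcal T_k$, let $h_i$ be the $k$-th coordinate vector. Put $\tau_0=0$, $h_0=h_1$ and $d_0=0$. The inputs are now fixed and may be disclosed to the estimator.

Let $\xi_1,\dots,\xi_N$ be independent random signs. Define $x_i=x(\tau_i)$, where the $k$-th coordinate of $x(\tau)$ is

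$$\sum_{l=(k-1)D+1}^{kD}\ \sum_{I\text{ of level }l}\zeta_I\,\varphi_I(\tau),\qquad\zeta_I=\operatorname{sign}\sum_{i\in\mathcal T_k}\xi_i\varphi_I(\tau_i),$$

with $\operatorname{sign}0=1$. Each level occurs in only one coordinate, and its contribution has oscillation at most $2^{-l}$ and Lipschitz constant $2^l$. Hence

$$|x(\tau)-x(\tau')|\le\sum_l\min\big(2^{-l},2^l|\tau-\tau'|\big)\le4\sqrt{|\tau-\tau'|}.$$

Thus $x_0=0$ and $V(x)\le16$ for every choice of signs.

Write $z_i=h_i^Tx_i$ and $M_k=E\sum_{i\in\mathcal T_k}\xi_iz_i$. A cell of level $l\le kD$ contains $N_k4^{-l}$ sampling points of coordinate $k$, and the average of its tent over them is at least $2^{-l-2}$. The vector of these tent values therefore has norm at least $\sqrt{N_k}\,4^{-l}/4$. Khintchine's inequality, $E|\sum a_i\xi_i|\ge(\sum a_i^2/3)^{1/2}$, and the bound $|z_i|\le2^{-(k-1)D-1}$ give

$$M_k^2/N_k\ge D^2/48,\qquad\sum_{i\in\mathcal T_k}z_i^2\le4^{D-1}.\tag{10}$$

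Given any estimator, generate the observations recursively by

$$d_i=\frac{\hat z_i}{1+\epsilon}+\sigma_k\xi_i\quad(i\in\mathcal T_k),\qquad\sigma_k=M_k/N_k,$$

and put $v_i=d_i-z_i$. Each choice of signs gives an instance of (1). Expanding the squares,

$$e_i^2-(1+\epsilon)v_i^2=\frac{\epsilon}{1+\epsilon}\hat z_i^2-2\sigma_k\xi_i\hat z_i+(1+\epsilon)(2\sigma_k\xi_iz_i-\sigma_k^2)-\epsilon z_i^2 .$$

The prediction $\hat z_i$ depends only on earlier signs, so $E\xi_i\hat z_i=0$. The expected sum over $\mathcal T_k$ is therefore at least

$$(1+\epsilon)M_k^2/N_k-\epsilon\,E\sum_{i\in\mathcal T_k}z_i^2.\tag{11}$$

If $\epsilon\le1/96$, take the largest $D$ with $\epsilon4^{D-1}\le1/96$. By (10), the quantity (11) is at least $D^2/96$. If $\epsilon>1/96$, take $D=1$. Then $z_i=\xi_i/(2\sqrt{N_k})$, and (11) equals $1/4$.

In both cases $D\ge c\log(2+1/\epsilon)$, and some choice of signs has $\|e\|^2-(1+\epsilon)\|v\|^2\ge nD^2/96$. So (2) forces $16\beta\ge nD^2/96$. ∎

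### 3.6. Theorem 1 and the Corollaries

*Proof of Theorem 1.* The converse is Theorem 2 with $\epsilon=1$. For the lower bound, fix an estimator attaining $F$, a path $x$, a number $\delta>0$, and instants $t_0<\dots<t_M$ with nonzero increments. We construct a copy of $x$ with repeated entries. Begin by running through $x_0,\dots,x_{t_0}$ with zero inputs.

Suppose that the weight has reached $x_{t_{r-1}}$. A *round* consists of $t_r-t_{r-1}-1$ zero inputs, followed by the unit vector along $x_{t_r}-x_{t_{r-1}}$. Imagine holding the weight fixed for any number of rounds. The resulting path can be completed to a copy of $x$ with repetitions, so the error energy stays at most $F(x)$. Some round must therefore end with an error of magnitude at most $\delta$.

In that round, let the weight run instead through $x_{t_{r-1}+1},\dots,x_{t_r}$. The information available for the last prediction of the round is unchanged. Its error is thus at least $|x_{t_r}-x_{t_{r-1}}|-\delta$.

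Do this for $r=1,\dots,M$, finish the path with zero inputs, and let $\delta\to0$. We obtain $F(x)\ge\sum|x_{t_r}-x_{t_{r-1}}|^2$. ∎

*Proof of Corollary 1.* Put $s=nq\bar h$. The hypothesis ensures $\mu\alpha\le1$, so for every $\epsilon>0$,

$$\gamma^2\le\max\{1+\epsilon,\ Cs\log^2(2+1/\epsilon)\}.$$

Conversely, every $\epsilon>0$ with $1+\epsilon>\gamma^2$ satisfies $1+\epsilon\ge q\beta(\epsilon)$. By (3), this implies $\gamma^2>1$ and

$$\gamma^2\ge cs\log^2\big(2+1/(\gamma^2-1)\big).$$

For $s\ge1$, take $\epsilon=1$ in the upper bound. For small $s$, take the $\epsilon$ with $Cs\log^2(2+1/\epsilon)=1$, which also gives $\gamma^2\le2$. Both claims follow. ∎

*Proof of Corollary 2.* Put $d_i'=\hat z_i+(1+1/\epsilon)(d_i-\hat z_i)$. For every number $z$,

$$(1+\epsilon)(d_i-z)^2-(z-\hat z_i)^2=\frac\epsilon{1+\epsilon}\Big[(1+\epsilon)(d_i'-z)^2-(d_i'-\hat z_i)^2\Big].$$

The change from $d$ to $d'$ is causally invertible and preserves linearity. It therefore turns an estimator satisfying (2) into one satisfying a relative-loss bound, and conversely. The best coefficient of $V$ in the latter is exactly $(1+1/\epsilon)\beta(\epsilon)$. ∎

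## 4. CONCLUSION

A norm bound on the inputs is enough for H∞ output prediction with drifting weights, provided that the drift is measured by its quadratic variation. At noise gain $1+\epsilon$, the best drift gain is of order $n\bar h\log^2(2+1/\epsilon)$. Nonlinear processing, unlimited memory and advance knowledge of the inputs can improve it by at most a constant factor.

The algorithm establishes this limit but is not yet a practical design. Its constants are large, and we have not analyzed the cost of the selection step beyond showing that it is convex and that its dimension does not grow with time. A closed-form rule for the increments would be the natural next step.
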